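\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\ud}{\,\mathrm d}
\renewcommand{\P}{\mathbb P}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title[Testing the sign of a Brownian drift]{Bayesian sequential testing of the sign of a Brownian drift: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62L10, 60G40; Secondary 62C10}
\keywords{Sequential hypothesis testing; optimal stopping; time change; integral equations}

\begin{document}

\begin{abstract}
Ekstr\"om and Vaicenavicius solved the Bayesian problem of testing the sign of a Brownian drift under $0$-$1$ loss and a constant observation cost, for any sub-Gaussian prior that charges both hypotheses. The optimal test has two monotone continuous boundaries, which satisfy a pair of integral equations and have explicit long-term limits. We give a short proof of their result under the same assumptions. It rests on the factorisation of a quadratic polynomial, a time change and Jensen's inequality, and it needs no preservation of concavity, parabolic regularity, smooth fit or local time. We also show that the integral equations have only one continuous solution with a boundary on each side of $1/2$ when the horizon is infinite, a case they left open.
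\end{abstract}

\maketitle

\section{Introduction}

A tester watches the process $X_t=Bt+W_t$, where $W$ is a Brownian motion and the unobserved drift $B$ has a known prior distribution $\mu$, and must eventually declare whether $B<0$ or $B\geq0$. A wrong declaration costs $1$, and each unit of observation time costs $c>0$. There may or may not be a deadline.

Problems of this kind with normal priors go back to Chernoff \cite{C} and Bather \cite{B}. For two-point priors, the problem was solved by Shiryaev \cite{S} without a deadline and by Gapeev and Peskir \cite{GP} with one. General priors, subject to an integrability condition, were treated by Ekstr\"om and Vaicenavicius \cite{EV}. They proved that the volatility of the posterior probability $\Pi$ of $\{B\geq0\}$ is non-increasing in time, and that one should stop when $\Pi$ leaves the region between two monotone continuous curves. They also derived integral equations for the curves, proved uniqueness for finite horizons, and found the long-term limits. We regard these statements together as the main theorem of \cite{EV}; see Theorem~\ref{main} below.

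The proof in \cite{EV} has several layers. Estimates for the tails of the posterior give the decay of the volatility. Discrete-time approximation and preservation of concavity then give the shape of the continuation region. Next, the value function is shown to solve a parabolic equation, and smooth fit is verified through estimates on the flow of $\Pi$. Smooth fit yields continuity of the boundaries and, with the local time formula of \cite{P}, the integral equations.

Later work has extended parts of the theory. Ekstr\"om and Wang \cite{EW} and Bayraktar and Wang \cite{BW} study monotonicity in time for exponential families, again by way of preservation of concavity. Campbell and Engelund \cite{CE} prove smooth fit and obtain uniquely solvable integral equations for both finite and infinite horizons. They assume a smooth terminal loss and a volatility of product form, so their results do not cover the present problem.

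Our proof has three main steps.
\begin{enumerate}
\item Along a curve on which $\Pi$ is constant, the logarithmic derivative of the posterior density is a quadratic with a root in each hypothesis. Factorising it displays the sign of the time derivative of the volatility.
\item A time change lets an earlier tester imitate a later one at no greater cost. This gives the existence of the two boundaries as well as their monotonicity.
\item By Jensen's inequality, the expected decrease of the value over a period of length $h$ lies between $c\,\E[(\text{optimal waiting time})\wedge h]$ and $ch$. This one estimate gives both the continuity of the boundaries and the integral equations.
\end{enumerate}
The largest saving is in the third step, which replaces all the regularity theory. Concavity, smooth fit and the differential equation come out afterwards as a corollary.

The ingredients have predecessors. A quadratic with mean zero under both hypotheses appears in the proof of \cite[Lemma~3.2]{EW}, and the orthogonality relations of step (1) are the starting point of \cite{BW}. Comparison by time change comes from option pricing \cite{H,JT}, and it was applied to sequential estimation in \cite[Section~5]{EKV}. The estimate in step (3) is an elementary relative of the bounds on the compensator of a Snell envelope in \cite{J,JN}, and its weaker form with lower bound $0$ is used in \cite{EV} to prove continuity of the value. Our uniqueness argument is that of Peskir \cite{P2}, as adapted in \cite{EV}. We arrange it so that only non-negative functionals occur, and it then covers the infinite horizon, which was left open in \cite{EV}. Smaller borrowings are indicated where they occur. No result of these papers is assumed: we use only textbook stochastic calculus and the basic existence theorem of optimal stopping.

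Section~\ref{S2} sets up the problem and states the theorem. Section~\ref{S3} treats the process $\Pi$, and Section~\ref{S4} the stopping problem. The integral equations are the subject of Section~\ref{S5}, and the long-term limits that of Section~\ref{S6}.

\section{Problem formulation and the main theorem}\label{S2}

Let $B$ have law $\mu$ and be independent of $W$. As in \cite{EV}, we assume throughout that
\begin{equation}\label{ass}
0<\mu([0,\infty))<1\qquad\text{and}\qquad\int_\R e^{\epsilon b^2}\mu(\mathrm db)<\infty\quad\text{for some }\epsilon>0.
\end{equation}
It is convenient to let time range over the open interval $I=(-2\epsilon,\infty)$. For $(t,x)\in I\times\R$, put
\[
H(t,x)=\int_\R e^{bx-b^2t/2}\mu(\mathrm db),\qquad
\mu_{t,x}(\mathrm db)=\frac{e^{bx-b^2t/2}}{H(t,x)}\,\mu(\mathrm db),
\]
and $p(t,x)=\mu_{t,x}([0,\infty))$. By \eqref{ass}, such integrals may be differentiated under the integral sign any number of times. Let $m_+\geq0>m_-$ be the means of $\mu_{t,x}$ conditioned on $[0,\infty)$ and on $(-\infty,0)$. Then
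\begin{equation}\label{px}
\partial_xp=p(1-p)(m_+-m_-)>0.
\end{equation}
The contribution of $(-\infty,0)$ to $H$ decreases from $\infty$ to $0$ as $x$ runs through $\R$, while that of $[0,\infty)$ is non-decreasing. So $p(t,\cdot)$ maps $\R$ onto $(0,1)$, and its inverse $x(t,\pi)$ is smooth in $(t,\pi)$. The \emph{volatility} is the smooth positive function
\[
\sigma(t,\pi)=\partial_xp(t,x(t,\pi)).
\]

Under $\P_{t,\pi}$, let $B$ have law $\mu_{t,x}$ with $x=x(t,\pi)$, and let $X_s=x+B(s-t)+W_{s-t}$ for $s\geq t$. The original problem corresponds to $t=x=0$. Stopping times refer to the augmented filtration $(\F_s)_{s\geq t}$ of $X$ and are measured in calendar time. By the formulas of Girsanov and Bayes, the law of $B$ given $\F_s$ is $\mu_{s,X_s}$, and
\begin{equation}\label{density}
(X_u)_{t\leq u\leq s}\text{ has density }H(s,X_s)/H(t,x)\text{ relative to Wiener measure.}
\end{equation}
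Thus $(s,X_s)$ is an $h$-transform of space-time Brownian motion, and it is strong Markov. The same is true of $(s,\Pi_s)$, where
\[
\Pi_s=\P_{t,\pi}(B\geq0\mid\F_s)=p(s,X_s).
\]
The process $\Pi$ is a continuous martingale in $(0,1)$, with $\langle\Pi\rangle_s=\int_t^s\sigma^2(u,\Pi_u)\ud u$ by It\^o's formula. Since $B=\lim_{s\to\infty}X_s/s$ is $\F_\infty$-measurable, $\Pi_s$ converges a.s.\ to $\Pi_\infty=\Ind_{\{B\geq0\}}$.

On stopping, it is best to accept the more probable hypothesis, and the conditional probability of error is then $g(\Pi)$, where $g(\pi)=\pi\wedge(1-\pi)$. The minimal Bayes risk for the horizon $T\in(0,\infty]$ is therefore
\begin{equation}\label{value}
v^T(t,\pi)=\inf_{t\leq\tau\leq T}\E_{t,\pi}\bigl[g(\Pi_\tau)+c(\tau-t)\bigr].
\end{equation}
We set $v^T(t,\cdot)=g$ for $t\geq T$, so that $0\leq v^T\leq g$ everywhere. Define subsets of $I\times(0,1)$ and a stopping time by
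\[
\C^T=\{v^T<g\},\qquad\D^T=\{v^T=g\},\qquad\tau^T=\inf\{s\geq t:(s,\Pi_s)\in\D^T\}.
\]
Finally, let $r$ be the essential infimum of $B$ on $\{B\geq0\}$, and let $l$ be its essential supremum on $\{B<0\}$.

\begin{theorem}\label{main}
Assume \eqref{ass}, and let $T\in(0,\infty]$.
\begin{itemize}
\item[(i)] For each $\pi$, the function $\sigma(\cdot,\pi)$ is constant if $\mu$ is a two-point distribution, and strictly decreasing otherwise.
\item[(ii)] The time $\tau^T$ is optimal in \eqref{value}. There are continuous functions $0<b_1^T<1/2<b_2^T<1$ on $[0,T)$, with $b_1^T$ non-decreasing and $b_2^T$ non-increasing, such that $(t,\pi)\in\C^T$ if and only if $b_1^T(t)<\pi<b_2^T(t)$. If $T<\infty$, both tend to $1/2$ as $t\uparrow T$.
\item[(iii)] As $T\uparrow\infty$, we have $v^T\downarrow v^\infty$, $b_1^T\downarrow b_1^\infty$ and $b_2^T\uparrow b_2^\infty$ pointwise, and $\tau^T\uparrow\tau^\infty$ a.s.
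\item[(iv)] Among pairs of continuous functions $0<a_1\leq1/2\leq a_2<1$ on $[0,T)$, the pair $(b_1^T,b_2^T)$ is the unique solution of
\begin{equation}\label{IE}
g(a_i(t))=\E_{t,a_i(t)}[g(\Pi_T)]+c\int_t^T\P_{t,a_i(t)}\bigl(a_1(s)<\Pi_s<a_2(s)\bigr)\ud s
\end{equation}
for $i=1,2$ and $0\leq t<T$. If $T=\infty$, the first term on the right is zero.
\item[(v)] As $t\to\infty$, we have $\sigma(t,\pi)\to(r-l)\pi(1-\pi)$. If $r=l$, then $b_1^\infty(t)$ and $b_2^\infty(t)$ tend to $1/2$. Otherwise they tend to the constant boundaries for a two-point prior whose atoms, one in each hypothesis, are $r-l$ apart.
\end{itemize}
\end{theorem}

Apart from the uniqueness in (iv) for $T=\infty$, these statements are due to \cite{EV}.

\section{The conditional probability process}\label{S3}

\subsection{Decay of the volatility}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Fix $\pi$, and write $\E$ for $\E_{t,\pi}$. The logarithmic $t$-derivative of the density of $\mu_{t,x(t,\pi)}$ with respect to $\mu$ is a quadratic polynomial $Q(b)$ with leading coefficient $-1/2$. For Borel functions $\phi$ of polynomial growth,
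\[
\partial_t\E[\phi(B)]=\E[\phi(B)Q(B)].
\]
The probabilities of the two hypotheses do not depend on $t$, so
\[
\E[Q(B);B<0]=\E[Q(B);B\geq0]=0.
\]
Hence $Q$ has a root $\alpha<0$ and a root $\beta\geq0$, and $Q(b)=-\frac12(b-\alpha)(b-\beta)$. By \eqref{px}, $\sigma=(1-\pi)\E[B;B\geq0]-\pi\E[B;B<0]$. Consequently,
\begin{align*}
\partial_t\sigma&=(1-\pi)\,\E[(B-\beta)Q(B);B\geq0]-\pi\,\E[(B-\alpha)Q(B);B<0]\\
&=-\frac{1-\pi}2\,\E\bigl[(B-\beta)^2(B-\alpha);B\geq0\bigr]-\frac\pi2\,\E\bigl[(B-\alpha)^2(\beta-B);B<0\bigr].
\end{align*}
This is strictly negative unless $\mu$ is carried by $\{\alpha,\beta\}$. For a two-point prior, $m_+-m_-$ is constant, and so is $\sigma(\cdot,\pi)$.
\end{proof}

\subsection{A time change}

Under $\P_{t,\pi}$, let $\zeta=\langle\Pi\rangle_\infty$, let $\theta:[0,\zeta)\to[t,\infty)$ be the inverse of $\langle\Pi\rangle$, and put $Y_u=\Pi_{\theta(u)}$. By the Dambis--Dubins--Schwarz theorem \cite[Section~V.1]{RY}, $Y$ is a Brownian motion started at $\pi$ and run up to time $\zeta$. Since $\Pi$ stays in $(0,1)$ and converges to $0$ or $1$, the time $\zeta$ is the exit time of this Brownian motion from $(0,1)$. In particular, \emph{the law of $Y$ does not depend on $t$}.

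The clock can be recovered from $Y$, since it solves
\begin{equation}\label{ode}
\theta'(u)=\sigma(\theta(u),Y_u)^{-2},\qquad\theta(0)=t,
\end{equation}
and the right-hand side is locally Lipschitz in $\theta$. Denote the unique solution by $\Theta^t_u$. For each $t$ and almost every path of $Y$, it is defined on all of $[0,\zeta)$, and $\Theta_u^t$ is a function of the path up to time $u$.

\begin{lemma}\label{clocks}
If $s<t$, then almost surely $\Theta^s_u\leq\Theta^t_u$ and $\Theta^s_u-s\leq\Theta^t_u-t$ for all $u<\zeta$.
\end{lemma}

\begin{proof}
Solutions of the differential equation in \eqref{ode} cannot cross, which gives the first inequality. As $\sigma$ is non-increasing in time, it follows that $(\Theta^s)'\leq(\Theta^t)'$, which gives the second.
\end{proof}

We also record an exit estimate. Given $J=[\pi-\delta,\pi+\delta]\subset(0,1)$ with $\delta>0$, let $e_h$ be the $\P_{t,\pi}$-probability that $\Pi$ leaves $J$ during $[t,t+h]$. Fix $t_0\in I$ and let $M=\max_J\sigma(t_0,\cdot)$. If $t\geq t_0$, such an exit requires $Y$ to reach an endpoint of $J$ by time $M^2h$. Thus
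\begin{equation}\label{exit}
e_h\leq2e^{-\delta^2/(2M^2h)}=o(h)\quad\text{as }h\downarrow0,\text{ uniformly in }t\geq t_0.
\end{equation}

\section{The optimal stopping problem}\label{S4}

\subsection{Existence of an optimal stopping time}

We use the following standard fact \cite[Corollary~2.9]{PS}. Consider the optimal stopping of a continuous strong Markov process over a finite time interval, with a loss that is a bounded continuous function of time and state. If the value function is continuous, then the first time at which the value equals the loss is optimal.

\begin{proposition}\label{exist}
For every $T\leq\infty$, the function $v^T$ is continuous, and $\tau^T$ is a.s.\ finite and optimal. As $T\uparrow\infty$, we have $v^T\downarrow v^\infty$, $\D^T\downarrow\D^\infty$ and $\tau^T\uparrow\tau^\infty$ a.s.
\end{proposition}

\begin{proof}
Let $T<\infty$. Then $v^T(t,\pi)=V(\mu_{t,x(t,\pi)},(T-t)^+)$, where $V(\nu,h)$ is the minimal risk under the prior $\nu$ among tests of duration at most $h$. A fixed test of this kind has risk $\int R\ud\nu$, where $R(b)\in[0,1+ch]$ is its expected cost when the drift is $b$. Hence $V(\cdot,h)$ is $(1+ch)$-Lipschitz in total variation. The map $(t,x)\mapsto\mu_{t,x}$ is continuous in total variation by Scheff\'e's lemma. Finally, $V(\nu,\cdot)$ is continuous, because cutting off at $h$ a test of duration at most $h'>h$ adds at most $\E\sup_{h\leq u\leq h'}|\Pi_{t+u}-\Pi_{t+h}|$ to its risk. So $v^T$ is continuous and $\tau^T$ is optimal.

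We pass to $T=\infty$ much as in \cite{EV}. In \eqref{value}, only times with $c\,\E[\tau-t]\leq1/2$ matter. Replacing such a time by $\tau\wedge T$ adds at most $\frac12\P(\tau>T)$ to the risk, so
\[
0\leq v^T(t,\pi)-v^\infty(t,\pi)\leq\frac1{4c(T-t)},\qquad t<T.
\]
Therefore $v^\infty$ is continuous, and the closed sets $\D^T$ decrease to $\D^\infty$. The times $\tau^T$ increase to a limit $\tau\leq\tau^\infty$ with $c\,\E[\tau-t]\leq1/2$. The point $(\tau,\Pi_\tau)$ lies in every $\D^T$, so $\tau=\tau^\infty$. Letting $T\to\infty$ in $v^T(t,\pi)=\E_{t,\pi}[g(\Pi_{\tau^T})+c(\tau^T-t)]$ shows that $\tau^\infty$ is optimal.
\end{proof}

From now on we fix $T\leq\infty$ and write $v$, $\C$, $\D$, $\tau^*$ for $v^T$, $\C^T$, $\D^T$, $\tau^T$. Arguments are given for the lower boundary; for the upper one, replace $\Pi$ by $1-\Pi$.

\subsection{The shape of the continuation region}

\begin{proposition}\label{mono}
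The function $v(\cdot,\pi)$ is non-decreasing.
\end{proposition}

\begin{proof}
Since $v\leq g$, it suffices to compare times $s<t<T$. Let $\eta$ be the first $u$ for which $(\Theta^t_u,Y_u)\in\D$. This is a function of the path $Y$. Under $\P_{t,\pi}$ we have $\Theta^t_\eta=\tau^*$, so $\eta<\zeta$ and $\Theta^t_\eta\leq T$ for almost every path.

Under $\P_{s,\pi}$, the time $\Theta^s_\eta$ is the first $w\geq s$ at which the continuous adapted process $(\Theta^t_{\langle\Pi\rangle_w},\Pi_w)$ lies in the closed set $\D$. It is thus a stopping time, and it is at most $T$ by Lemma~\ref{clocks}. As $Y$ has the same law under both measures, that lemma also gives
\[
v(s,\pi)\leq\E\bigl[g(Y_\eta)+c(\Theta^s_\eta-s)\bigr]\leq\E\bigl[g(Y_\eta)+c(\Theta^t_\eta-t)\bigr]=v(t,\pi).\qedhere
\]
\end{proof}

\begin{proposition}\label{shape}
We have $\C=\{(t,\pi):t<T,\ b_1(t)<\pi<b_2(t)\}$, where $b_1$ is non-decreasing, $b_2$ is non-increasing, both are right-continuous, and $0<b_1<1/2<b_2<1$.
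\end{proposition}

\begin{proof}
Let $t<T$. Observing for a time $h$ and deciding by the sign of $X_{t+h}-X_t$ has risk
\[
\E\,\Phi(-|B|\sqrt h)+ch=\tfrac12-\Phi'(0)\,\E|B|\,\sqrt h+o(\sqrt h),
\]
where $\Phi$ is the standard normal distribution function. Since $\E|B|>0$, we get $(t,1/2)\in\C$.

Suppose that $(t,q)\in\D$ with $q<1/2$. By Proposition~\ref{mono}, $\D$ contains $[t,\infty)\times\{q\}$. Started at $(t,\pi)$ with $\pi<q$, the process $\Pi$ therefore stays in $(0,q]$ up to $\tau^*$. Hence $v(t,\pi)\geq\E_{t,\pi}[\Pi_{\tau^*}]=\pi$, that is, $(t,\pi)\in\D$. This gives the stated form of $\C$, with
\[
b_1(t)=\sup\{q<1/2:(t,q)\in\D\},\qquad\sup\emptyset=0.
\]
The function $b_1$ is non-decreasing by Proposition~\ref{mono}. As $\D$ is closed, $b_1<1/2$ and $b_1$ is right-continuous.

Positivity is proved as in \cite{EV}. Suppose that $b_1(t)=0$, and start at $(s,\pi)$ with $s\in I$, $s<t$ and $\pi<1/2$. Then $\tau^*\geq t$ unless $\Pi$ reaches $1/2$, which has probability at most $2\pi$. So $\pi\geq v(s,\pi)\geq c(t-s)(1-2\pi)$, which is false for small $\pi$.
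\end{proof}

When $T<\infty$, we put $b_1(T)=b_2(T)=1/2$.

\subsection{A two-sided estimate and continuity of the boundaries}

For $h>0$ with $t+h\leq T$, define
\[
\Delta_h(t,\pi)=v(t,\pi)-\E_{t,\pi}[v(t+h,\Pi_{t+h})].
\]

\begin{lemma}\label{key}
We have
\begin{equation}\label{two}
c\,\E_{t,\pi}[(\tau^*-t)\wedge h]\leq\Delta_h(t,\pi)\leq ch.
\end{equation}
Moreover, with $J$ and $e_h$ as in \eqref{exit}:
\begin{itemize}
\item[(a)] if $[t,t+h)\times J\subset\C$, then $\Delta_h(t,\pi)\geq ch(1-e_h)$;
\item[(b)] if $\{t+h\}\times J\subset\D$ and $1/2\notin J$, then $\Delta_h(t,\pi)\leq e_h$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $s=t+h$. Waiting until $s$ and then proceeding optimally has risk $ch+\E[v(s,\Pi_s)]$, which proves the upper bound in \eqref{two}. By the optimality of $\tau^*$ and the Markov property at time $s$,
\[
v(t,\pi)=c\,\E[(\tau^*-t)\wedge h]+\E[v(s,\Pi_s);\tau^*>s]+\E[g(\Pi_{\tau^*});\tau^*\leq s].
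\]
Since $g$ is concave and $\Pi$ is a martingale, Jensen's inequality gives
\[
\E[g(\Pi_{\tau^*});\tau^*\leq s]\geq\E[g(\Pi_s);\tau^*\leq s]\geq\E[v(s,\Pi_s);\tau^*\leq s],
\]
and the lower bound follows.

In case (a), $\tau^*\geq s$ unless $\Pi$ leaves $J$ by time $s$, so \eqref{two} gives the claim. In case (b), say $J\subset(0,1/2)$. Then $v(t,\pi)\leq\pi=\E[\Pi_s]$, so $\Delta_h(t,\pi)\leq\E[\Pi_s-v(s,\Pi_s)]$. The last integrand is at most $1$, and it vanishes when $\Pi_s\in J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii) and (iii)]
The convergence of the boundaries in (iii) restates $\D^T\downarrow\D^\infty$. By Propositions~\ref{exist} and~\ref{shape}, it only remains to prove left-continuity at each finite $s\leq T$. Suppose that $b_1(s-)<b_1(s)$, and choose $J=[\pi-\delta,\pi+\delta]$ strictly between these values. Both (a) and (b) then apply at $(s-h,\pi)$, so $ch(1-e_h)\leq e_h$. For small $h$, this contradicts \eqref{exit}.
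\end{proof}

\section{The integral equations}\label{S5}

For a Borel set $A\subset I\times(0,1)$, define
\[
U_A(t,\pi)=\E_{t,\pi}\Bigl[g(\Pi_T)+c\int_t^T\Ind_A(s,\Pi_s)\ud s\Bigr]\in[0,\infty].
\]
If $A$ is the region strictly between two curves $a_1$ and $a_2$, then \eqref{IE} says that $U_A=g$ on both curves.

\subsection{A representation of the value function}

\begin{proposition}\label{rep}
We have $v=U_\C$ for $t<T$. In particular, $(b_1,b_2)$ solves \eqref{IE}.
\end{proposition}

\begin{proof}
Let $f(s)=\E_{t,\pi}[v(s,\Pi_s)]$. By the Markov property and \eqref{two},
\[
f(s)-f(s+h)=\E_{t,\pi}[\Delta_h(s,\Pi_s)]\in[0,ch],
\]
so $f$ is Lipschitz. For $s<T$ and $q\notin\{b_1(s),b_2(s)\}$, Lemma~\ref{key} and \eqref{exit} give
\begin{equation}\label{gen}
\lim_{h\downarrow0}\Delta_h(s,q)/h=c\,\Ind_\C(s,q).
\end{equation}
Indeed, (a) applies between the boundaries because $\C$ is open, and (b) applies outside them because they are monotone. For $s>t$, the law of $\Pi_s$ has no atoms, by \eqref{density}. Bounded convergence now shows that $f$ has right derivative $-c\,\P_{t,\pi}((s,\Pi_s)\in\C)$ at every $s\in(t,T)$. Hence
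\begin{equation}\label{repS}
v(t,\pi)=f(S)+c\int_t^S\P_{t,\pi}\bigl((s,\Pi_s)\in\C\bigr)\ud s
\end{equation}
for finite $S\in(t,T]$. If $T<\infty$, take $S=T$. Otherwise let $S\to\infty$, noting that $0\leq f(S)\leq\E_{t,\pi}[g(\Pi_S)]\to0$.
\end{proof}

\subsection{Uniqueness for finite and infinite horizons}

\begin{proof}[Proof of Theorem~\ref{main}(iv)]
Let $(a_1,a_2)$ be a solution in the stated class, let $A$ be the region strictly between the two curves, and write $U=U_A$. We use the convention $U(T,\cdot)=v(T,\cdot)=g$ also when $T=\infty$. For every stopping time $\rho\in[t,T]$, the strong Markov property gives
\begin{equation}\label{SM}
U(t,\pi)=\E_{t,\pi}\Bigl[U(\rho,\Pi_\rho)+c\int_t^\rho\Ind_A(s,\Pi_s)\ud s\Bigr].
\end{equation}
All terms are non-negative, so no integrability is needed and $\rho$ may be infinite. Also $\E_{t,\pi}[\Pi_\rho]=\pi$, since $\Pi$ is bounded. Below, a hitting time is set to $T$ if the hit does not occur before $T$.

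\emph{Step 1: $U=g$ outside $A$.} Let $\pi\leq a_1(t)$, and let $\rho$ be the hitting time of $a_1$. The integral in \eqref{SM} vanishes. As $\Pi_\rho\leq1/2$, we have $U(\rho,\Pi_\rho)=g(\Pi_\rho)=\Pi_\rho$. Thus $U(t,\pi)=\pi$.

\emph{Step 2: $U\geq v$.} Let $\rho$ be the first time that $(s,\Pi_s)\notin A$. By Step 1 and \eqref{SM}, $U(t,\pi)=\E_{t,\pi}[g(\Pi_\rho)+c(\rho-t)]\geq v(t,\pi)$.

\emph{Step 3: $A\subset\C$.} Suppose that $\pi:=a_1(t)<b_1(t)$, and let $\rho$ be the hitting time of $b_1$. Then $U(\rho,\Pi_\rho)\geq v(\rho,\Pi_\rho)=\Pi_\rho$, so \eqref{SM} yields
\[
\pi=U(t,\pi)\geq\pi+c\,\E_{t,\pi}\int_t^\rho\Ind_A(s,\Pi_s)\ud s.
\]
For small $h$, consider the event that $\Pi<b_1$ on $[t,t+h]$ and $\Pi_{t+h}>a_1(t+h)$. It is a non-empty open set of paths of $X$, so it has positive probability by \eqref{density}. On this event the integral is positive, a contradiction. Hence $a_1\geq b_1$, and likewise $a_2\leq b_2$.

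Steps 2 and 3 and Proposition~\ref{rep} give $v\leq U_A\leq U_\C=v$. So $v=g$ on the curves $a_1$ and $a_2$, which forces $a_1\leq b_1$ and $a_2\geq b_2$.
\end{proof}

\subsection{The free-boundary problem}

The properties below were intermediate steps in \cite{EV}. We do not need them for Theorem~\ref{main}, but they now follow quickly.

\begin{corollary}
For $t<T$, the function $v(t,\cdot)$ is concave and $C^1$. In $\C$, the function $v$ is smooth and satisfies $\partial_tv+\frac12\sigma^2\partial_\pi^2v+c=0$.
\end{corollary}

\begin{proof}
Put $w(t,x)=H(t,x)v(t,p(t,x))$ and $\psi(t,x)=cH(t,x)\Ind_\C(t,p(t,x))$, and let $n_h$ be the $N(0,h)$ density. By \eqref{density}, equation \eqref{repS} reads
\[
w(t,\cdot)=n_{S-t}*w(S,\cdot)+\int_t^Sn_{s-t}*\psi(s,\cdot)\ud s.
\]
The first term is a smooth solution of the backward heat equation. By Proposition~\ref{shape}, $\psi$ is bounded on $[t,S]\times\R$. Since $\|n_h'\|_{L^1}=O(h^{-1/2})$, the second term is $C^1$ in $x$. By interior regularity for the heat equation, it is smooth on any open set where $\psi$ is smooth. So $v(t,\cdot)$ is $C^1$, and $v$ is smooth in $\C$. There, It\^o's formula and \eqref{exit} identify the limit in \eqref{gen} as $-\partial_tv-\frac12\sigma^2\partial^2_\pi v$, which gives the equation. As $\partial_tv\geq0$, we get $\partial_\pi^2v<0$ in $\C$, and concavity follows.
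\end{proof}

\section{Long-term limits}\label{S6}

In this section $T=\infty$, and we prove Theorem~\ref{main}(v). By \eqref{px},
\[
\kappa(t,\pi):=\frac{\sigma(t,\pi)}{\pi(1-\pi)}=(m_+-m_-)(t,x(t,\pi))\geq r-l.
\]

\subsection{The volatility}

As in \cite{EV}, we compare the curves $x(\cdot,\pi)$ with straight lines.

\begin{proposition}\label{kappa}
For each $\pi$, we have $\kappa(t,\pi)\downarrow r-l$ as $t\to\infty$.
\end{proposition}

\begin{proof}
Let $K=[z-d,z+d]$ satisfy $\mu(K)>0$. The measure $\mu_{t,zt}(\mathrm db)$ is proportional to $e^{-t(b-z)^2/2}\mu(\mathrm db)$. For $t>0$, therefore,
\[
\int_{K^c}(1+|b|)\,\mu_{t,zt}(\mathrm db)\leq\frac1{\mu(K)}\int_{K^c}(1+|b|)\,e^{-t((b-z)^2-d^2)/2}\mu(\mathrm db),
\]
and this tends to $0$ by dominated convergence.

Take $K=[r,r+\delta]$. Then $p(t,zt)\to1$, so $x(t,\pi)\leq zt$ for large $t$. The function $m_+$ is non-decreasing in $x$, its derivative being a variance. Hence
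\[
\limsup_{t\to\infty}m_+(t,x(t,\pi))\leq\limsup_{t\to\infty}m_+(t,zt)\leq r+\delta.
\]
Taking instead an interval $K\subset[l-\delta,l]\cap(-\infty,0)$ of positive mass, we find in the same way that $\liminf_{t\to\infty}m_-(t,x(t,\pi))\geq l-\delta$. Let $\delta\downarrow0$.
\end{proof}

\subsection{The boundaries}

We use the function
\[
F(\pi)=2c(2\pi-1)\log\frac\pi{1-\pi},\qquad F''(\pi)=\frac{2c}{\pi^2(1-\pi)^2},
\]
familiar from the two-point problem \cite{S}. If $\tau$ is a finite stopping time and $\Pi$ stays in a fixed compact subset of $(0,1)$ up to $\tau$, then It\^o's formula gives
\begin{equation}\label{wald}
\E_{t,\pi}[F(\Pi_\tau)]-F(\pi)=c\,\E_{t,\pi}\int_t^\tau\kappa^2(s,\Pi_s)\ud s.
\end{equation}
For $k\geq0$, let $q_k\in(0,1/2]$ be the solution of $F'(q_k)=-k^2$. It is continuous in $k$, and $q_0=1/2$. For $k>0$, the function $G_k=g+F/k^2$ is symmetric about $1/2$ and strictly convex on $(0,1/2]$. It attains its minimum exactly at $q_k$ and $1-q_k$.

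\begin{lemma}\label{sandwich}
Let $k>0$ and $t\geq0$.
\begin{itemize}
\item[(a)] If $\kappa\geq k$ everywhere, then $b_1(t)\leq q_k$ and $b_2(t)\geq1-q_k$.
\item[(b)] If $\kappa\leq k$ on $[t,\infty)\times[b_1(0),b_2(0)]$, then $b_1(t)\geq q_k$ and $b_2(t)\leq1-q_k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\pi\in(q_k,1-q_k)$. The exit time from this interval is finite, since $\Pi_\infty\in\{0,1\}$. Using it in \eqref{value} and \eqref{wald} gives
\[
v(t,\pi)\leq\min G_k-F(\pi)/k^2<g(\pi).
\]

(b) Before $\tau^*$, the process $\Pi$ stays in $[b_1(0),b_2(0)]$. Applying \eqref{wald} to $\tau^*$ gives
\[
v(t,\pi)\geq\E_{t,\pi}[G_k(\Pi_{\tau^*})]-F(\pi)/k^2\geq\min G_k-F(\pi)/k^2.
\]
The right-hand side equals $g(\pi)$ at $\pi=q_k$ and at $\pi=1-q_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(v)]
The limit of $\sigma$ is given by Proposition~\ref{kappa}. By Dini's theorem, the convergence of $\kappa$ is uniform on $[b_1(0),b_2(0)]$. So for each $k>r-l$, Lemma~\ref{sandwich}(b) applies for all large $t$. Letting $k\downarrow r-l$ gives $\lim_{t\to\infty}b_1(t)\geq q_{r-l}$. The reverse inequality follows from Lemma~\ref{sandwich}(a) if $r>l$, and from $b_1<1/2$ if $r=l$. In the same way, $b_2(t)\to1-q_{r-l}$.

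Finally, a two-point prior with atoms $k$ apart has $\kappa\equiv k$. By Lemma~\ref{sandwich}, its boundaries are the constants $q_k$ and $1-q_k$. This identifies the limits and completes the proof of Theorem~\ref{main}.
\end{proof}

\end{document}
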